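# FITTED SUBJECT PROBES AND THE EEG GRADIENT SPECTRUM: EXACT RATES AND A SHARP CUTOFF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

EEG recordings differ strongly between subjects. The AGraSS paper proves, in a latent model with subject strength $\rho$, that the gradient of a subject probe has order-one projections on the leading singular modes of the task gradient and $O(\rho^{-1})$ projections on the others. That theorem assumes a simple limiting spectrum and a fixed number $T$ of probe steps. We remove both restrictions, and we also prove concentration for fully trained ridge probes under squared or cross-entropy loss. Under additional conditions on the noise, the input dimension and the activation pattern, we determine the tail for every $0\le T\le\infty$. Apart from at most one mode, the largest tail projection has exact order $\rho^{-2}+(1+\rho^\gamma\theta^T)^{-1}$. Here $\theta$ is the contraction factor of probe training, and $\gamma$ equals 2 if hidden units outnumber subjects and 3 otherwise. Strong subject variation therefore stops producing concentration at a sharp logarithmic time. At convergence, high input dimension produces it by a different mechanism.

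## 1 INTRODUCTION

Subject identity accounts for much of the variance in learned representations of electroencephalography (EEG) (Lin et al., 2026). It is also visible in gradients. The AGraSS paper (Anonymous, 2027) fits a subject classifier, or *probe*, on a frozen encoder and expands its gradient in the singular modes of the task gradient. The large coefficients lie in the first few modes, the spectral *head*, and the AGraSS optimizer is built around this observation.

Theorem 1 of that paper explains the observation by strong subject variation. However, it keeps the number of probe steps fixed as the subject strength $\rho$ grows. In that regime the probe has loss of order $\rho^2$, whereas the zero probe has loss $1/2$. This leaves a question: does concentration survive when the probe learns to recognize subjects?

We answer this question in the same model. Our contributions are:

- **Concentration under weaker hypotheses.** Simplicity of the spectrum is automatic (Proposition 1). A single scalar criterion gives concentration for general probes, including growing training times and converged ridge probes (Theorem 1).
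- **The exact rate at every training time.** We prove matching upper and lower bounds on the tail (Theorem 2). For fixed $T$, the rate improves from $\rho^{-1}$ to $\rho^{-2}$ on all but at most one tail mode. The time at which concentration ends is located to within $O(1)$ steps.
- **Concentration from dimension.** For the converged unregularized probe, the tail is $O(\sqrt{mq/d})$, where $m$ is the width, $q$ the subject dimension and $d$ the input dimension (Theorem 3).

## 2 SUBJECT-PROBE ANALYSIS

We study three questions: **(i)** which probes concentrate on the head, **(ii)** how the tail depends on training time, and **(iii)** what remains at convergence.

### 2.1 Model and assumptions

The model is that of Anonymous (2027). There are $n\ge2$ equally likely subjects $s$ and $n_c\ge2$ classes $y$. The input is

$$X=\rho Qr_s+\xi\in\mathbb R^d,\qquad Q^\top Q=I_q,\qquad \mathbb E|\xi|^2<\infty .$$

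The vector $\xi$ contains the class signal and the noise, and the law of $(s,y,\xi)$ is fixed. The $r_s$ are i.i.d. centered nondegenerate Gaussian vectors, which form the rows of $R\in\mathbb R^{n\times q}$.

The encoder is $h=\mathrm{ReLU}(WX)$, with $W\in\mathbb R^{m\times d}$ and $1\le q<\min(m,d)$. The task classifier is $A\in\mathbb R^{n_c\times m}$ and the probe is $C\in\mathbb R^{n\times m}$. Each of $W$, $A$ and the initial probe $C_0$ has i.i.d. centered Gaussian entries, and $R,W,A,C_0$ are independent.

Unless stated otherwise, $\mathcal L_{\rm task}$ and $\mathcal L_{\rm sub}$ are half the mean squared error against one-hot labels. With the convention $\mathrm{ReLU}'=\mathbf 1_{(0,\infty)}$, define

$$G_{\rm task}=\nabla_W\mathcal L_{\rm task}=\sum_k\sigma_ku_kv_k^\top,\qquad G=\nabla_W\mathcal L_{\rm sub},\qquad b_k=-\frac{u_k^\top Gv_k}{\|G\|}.$$

Singular values are in decreasing order, and $\|\cdot\|$ is the Frobenius norm. AGraSS adds a constant to the denominator of $b_k$. This multiplies all modes by the same factor, and we omit it.

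### 2.2 Activation patterns

We call $(W,R)$ the *configuration*. Put

$$V=WQ,\qquad H=\mathrm{ReLU}(VR^\top),\qquad D=\mathbf 1_{VR^\top>0},\qquad K(F)=\tfrac1n\big[D\odot(F^\top FH)\big]R,$$

where $F$ is any matrix with $m$ columns. A unit is *silent* if its row of $D$ is zero.

A configuration is **nondegenerate** if $K(A)$ has rank $q$ for some, hence almost every, $A$. It is **regular** if:

1. no unit is silent;
2. $\operatorname{rank}D\ge q+2$;
3. $H$ has rank $\min(m,n)$ and, when $m>n$, keeps this rank after deletion of any one row.

The AGraSS theorem assumes that $K(A)$ has $q$ distinct positive singular values. For fixed $T$, it concludes that $|b_k|=\Theta(1)$ for $k\le q$ and $\max_{k>q}|b_k|=O(\rho^{-1})$.

**Proposition 1.** *Almost surely, $\operatorname{rank}D\ge q$ implies nondegeneracy, and nondegeneracy implies that the singular values of $K(A)$ are positive and distinct. For $q\ge2$:*

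- *If $m\ge q+2$ is fixed and $n\to\infty$, the probability of regularity tends to one.*
- *If $n\ge q+2$ is fixed and $m\to\infty$, the probability of nondegeneracy tends to one, and that of regularity tends to $1-2^{1-n}\sum_{i=0}^{q-1}\binom{n-1}{i}$.*

### 2.3 Probe training

As in AGraSS, gradient descent on the probe is

$$C_{t+1}=C_t-\eta\rho^{-2}\nabla_C\mathcal L_{\rm sub}(C_t),\qquad 0<\eta<n/\|H\|_2^2 .\tag{1}$$

Let $\nu$ be the smallest nonzero eigenvalue of $HH^\top/n$, and put $\theta=1-\eta\nu\in(0,1)$.

We condition on the configuration and let $\rho\to\infty$. The step size $\eta$ and the schedule $T=T(\rho)$ are deterministic given the configuration, and constants may depend on it. We write $x=O_P(a)$ if $x/a$ is asymptotically bounded in probability over the classifiers. We write $x\asymp_Pa$ if also $a=O_P(x)$. A statement that holds for every schedule is uniform in $T$.

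## 3 THEORETICAL RESULTS

For any differentiable probe loss, let $\delta$ be its gradient with respect to the output $Ch$, and assume $\delta\in L^2$. Define

$$\chi=\frac{\|C\|\,\|\delta\|_{L^2}}{|\langle\nabla_C\mathcal L_{\rm sub},C\rangle|}.$$

**Theorem 1 (Concentration for general probes).** *For almost every nondegenerate configuration, every probe $C=C(\rho)$ that is conditionally independent of $A$ and has $\chi\to0$ in probability satisfies*

$$|b_k|\asymp_P1\quad(k\le q),\qquad \max_{k>q}|b_k|=O_P(\chi).$$

*In particular:*

*(a) For $C=C_T$ with $\rho\theta^T\to\infty$, we have $\chi=O_P(\rho^{-1}\theta^{-T})$.*

*(b) Fix $\alpha>0$, and use squared or softmax cross-entropy probe loss. For the minimizer of $\mathcal L_{\rm sub}+\frac12\alpha\rho^2\|C\|^2$, we have $\chi=O(\rho^{-1})$.*

For the exact rate we add the following assumption.

**Assumption H.** Every subject has the same $\bar\mu=\mathbb E[\xi\mid s]$ and the same $\Sigma=\operatorname{Cov}(\xi\mid s)\succ0$. Also $d\ge m+q+1$.

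Let $\hat q=\dim\operatorname{span}(Q,\bar\mu)\in\{q,q+1\}$. In particular, $\hat q=q$ when $\xi$ is centered.

**Theorem 2 (Exact rate at every training time).** *Under Assumption H, put*

$$\Lambda=\frac1{\rho^2}+\frac1{1+\rho^\gamma\theta^T},\qquad \gamma=\begin{cases}2,&m>n,\\3,&m\le n.\end{cases}$$

*For almost every regular configuration and every schedule $T(\rho)\in\{0,1,\dots,\infty\}$, the probe $C_T$ satisfies:*

*(a) $\max_{k>\hat q}|b_k|\asymp_P\Lambda$.*

*(b) If $\hat q=q+1$, then $b_{q+1}=O_P(\rho^{-1}+\Lambda)$, and $|b_{q+1}|\asymp_P\rho^{-1}$ for fixed $T$.*

*(c) If $\Lambda\to0$, then $|b_k|\asymp_P1$ for every $k\le q$.*

Write $T_0=\log\rho/\log(1/\theta)$. Theorem 2 gives two exact thresholds:

$$\max_{k>q}|b_k|=O_P(\rho^{-1})\iff T\le(\gamma-1)T_0+O(1),$$

$$\max_{k>q}|b_k|\to0\text{ in probability}\iff \gamma T_0-T\to\infty .$$

The AGraSS conclusion thus extends to logarithmically many steps and fails at convergence. The remaining tail is nevertheless small in high dimension.

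**Theorem 3 (Concentration from dimension).** *Assume H, let $T=\infty$, and let $\Sigma$ have condition number at most $\kappa$. Almost surely on regular configurations,*

$$\limsup_{\rho\to\infty}\Big(\sum_{k>q}b_k^2\Big)^{1/2}\le\zeta:=\kappa\,\frac{\|W\|_2\|WQ\|}{\sigma_{\min}(W)^2}.$$

*If $t>0$ and $\sqrt m+t\le\sqrt d/2$, then $\zeta\le6\kappa(\sqrt{mq}+t)/\sqrt d$ with probability at least $1-3e^{-t^2/2}$.*

*Moreover, there is a function $\pi$, independent of $d$, with $\pi(t)\to0$ as $t\downarrow0$ and*

$$\mathbb P\Big(\text{regular},\ \zeta\le\tfrac12,\ \min_{k\le q}\lim_{\rho\to\infty}|b_k|\le t\Big)\le\pi(t).$$

Consequently, let $d\to\infty$ with $\kappa$ and the other dimensions fixed. Conditionally on regularity, with probability tending to one, every head projection exceeds every tail projection in magnitude for all large $\rho$.

## 4 KEY INSIGHT

The probe gradient has a between-subject part and a within-subject part. The first lies almost entirely along $Q$ and is driven by the mean prediction error on each subject. The second comes from $\xi$ and extends outside $Q$. Training removes the mean errors geometrically, so the two parts become comparable after logarithmically many steps.

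The exponent $\gamma$ records what happens to the random initialization. If $m>n$, the component of $C_0$ orthogonal to the columns of $H$ persists for order $\rho^2$ steps and keeps the within-subject part large. If $m\le n$, there is no such component, and concentration lasts longer.

At convergence, homogeneity of ReLU gives $\langle G,W\rangle=0$. The within-subject part has positive inner product with $W$. The between-subject part must cancel it through $WQ$ alone, which is small when $d\gg q$. This forces the between-subject part to be large and yields Theorem 3. Complete proofs are in the appendix.

## 5 RELATED WORKS

**Subject variation in EEG.** The closest work is Anonymous (2027). The model, the matrix $K$, the argument that gates rarely change, the affine probe recursion and the estimate (5) below come from that paper. Lin et al. (2026) document the dominance of subject identity in EEG foundation models empirically.

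**Gradient spectra.** Ba et al. (2022) prove that the first gradient of a two-layer network is approximately rank one. Sonthalia et al. (2025) obtain a rank-two description for spiked data. Davis and Drusvyatskiy (2025) follow the nuclear rank of gradients during random-feature training. These results concern the spectrum of one gradient. Ours concern the coordinates of a second gradient in the singular basis of the first.

**Fitted heads.** Kumar et al. (2022) and Ren et al. (2023) study how fitting a head changes subsequent feature updates. The identity (2) below is the one behind the layer balancedness of Du et al. (2018). We know of no earlier tail rate or cutoff for a fitted subject probe.

## 6 CONCLUSION

Strong subject variation explains head concentration for an unregularized squared-loss probe up to a sharp logarithmic training time. For a converged probe, concentration follows instead from a ridge penalty or from high input dimension. These results concern population gradients of a random one-layer encoder, and Theorems 2 and 3 also require regularity and Assumption H. Deep or trained encoders, and the exact rate for unregularized cross-entropy, remain open.

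## A APPENDIX

We first establish the generic properties of the task gradient. We then expand both gradients and prove the three theorems in order.

### A.1 Notation and elementary tools

Let $D_s$ be the diagonal matrix formed from column $s$ of $D$. Let $\hat R=R$ if $\hat q=q$, and $\hat R=[R,\mathbf 1]$ otherwise. Put

$$\Omega=DD^\top/n,\qquad \Psi(F)=\Omega\odot F^\top F=\tfrac1n\sum_sD_sF^\top FD_s,\qquad \hat K(F)=\tfrac1n\big[D\odot(F^\top FH)\big]\hat R .$$

The maps $K,\hat K,\Psi$ are additive over the rows of $F$. A superscript $T$ denotes a power, $\top$ a transpose, and $+$ a pseudoinverse.

We use two elementary facts.

**(F1)** A nonzero real-analytic function on a connected manifold has a null zero set.

**(F2)** Let $p\mapsto X_p$ be a linear map from a finite-dimensional normed space to real random variables, with $X_p\ne0$ almost surely whenever $p\ne0$. Then $\sup_{\|p\|=1}\mathbb P(|X_p|\le t)\to0$ as $t\downarrow0$.

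Indeed, a convergent sequence of unit vectors violating (F2) would give its limit an atom at zero. In particular, nonzero polynomials $p_\rho$ of degree at most two satisfy $|p_\rho(C_0)|\asymp_P\|p_\rho\|$, where $\|p_\rho\|$ is the coefficient norm.

To prove an $O_P$ statement, it suffices to prove it along some subsequence of every sequence $\rho\to\infty$.

### A.2 Generic properties of the task gradient

**Lemma 1.** *Almost surely, the following hold for every set $J$ of linearly independent rows of $D$.*

*(a) The rows $J$ of $H$ are independent.*

*(b) If $|J|=q$, then $K(\mathbf 1_J^\top)$ has range $\mathbb R^J$. If $|J|=\hat q$, then $\hat K(\mathbf 1_J^\top)$ has range $\mathbb R^J$.*

*Also, almost surely, nondegeneracy implies $\operatorname{rank}HR=q$.*

*Proof.* Fix the pattern $D$. Then $H=D\odot VR^\top$ is polynomial in $(V,R)$. By (F1), it suffices to make the relevant minor nonzero at one point, which need not realize the pattern.

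For (a), take every row of $V$ and $R$ equal to $e_1^\top$. Then $H=D$.

For (b), the rows $J$ of $n\hat K(\mathbf 1_J^\top)$ form $D_J\operatorname{diag}(H^\top\mathbf 1_J)\hat R$, and the other rows vanish. Choose columns $\mathcal I$ with $D_{J\mathcal I}$ invertible. Take every row of $V$ equal to $e_1^\top$, and $r_s=0$ outside $\mathcal I$. On $\mathcal I$, choose the $r_s$ with nonzero first coordinates and with $\hat R_{\mathcal I}$ invertible. The product is then invertible. The same argument applies to $K$.

Finally, nondegeneracy gives a nonzero $q\times q$ minor of $D\odot A^\top AH$. Hence there are distinct units $j_1,\dots,j_q$ and distinct subjects $s_1,\dots,s_q$ with $D_{j_is_i}=1$. Set row $j_i$ of $V$ and row $s_i$ of $R$ equal to $e_i^\top$, and all other rows to zero. Row $j_i$ of $HR$ is then $e_i^\top$. ∎

Write $K(A)=\sum_{k\le q}\bar\sigma_k\bar u_k\bar v_k^\top$ for the singular value decomposition. Let $\mathcal A$ be the space of $m\times q$ matrices whose rows vanish at silent units.

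**Lemma 2.** *For almost every nondegenerate $(V,R)$, the $\bar\sigma_k$ are distinct for almost every $A$. Moreover, $\mathbb P_A(\bar u_k^\top\Gamma\bar v_k=0)=0$ for every nonzero $\Gamma\in\mathcal A$ and every $k\le q$.*

*Proof.* Call $(V,R,A_0)$ *good* if $K(A_0)$ has $q$ distinct positive singular values and, for each $k$, the Taylor coefficients at $A_0$ of $A\mapsto\bar\sigma_k\bar u_k\bar v_k^\top$ span $\mathcal A$. Near a good $A_0$, the analytic function $\bar\sigma_k\bar u_k^\top\Gamma\bar v_k$ is nonzero for every nonzero $\Gamma\in\mathcal A$. By (F1), a countable covering and Lemma 1, it suffices to show that almost every triple with $\operatorname{rank}K(A_0)=\operatorname{rank}HR=q$ is good.

*Step 1: a symmetry.* For $g\in GL_q$, the map $(V,R)\mapsto(Vg^{-\top},Rg)$ preserves $H$, $D$, these ranks and null sets. It replaces $K$ by $Kg$. By Fubini, it suffices to fix a triple and show that almost every $g$ makes it good. After one such transformation, assume that $K_0=K(A_0)$ satisfies $K_0^\top K_0=I$. Delete the silent units.

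*Step 2: reduction to one example.* Consider $B=O\operatorname{diag}(\lambda)O^\top$, with $O\in SO(q)$, $\lambda\in\mathbb R^q$ and $\lambda_1\notin\{0,\lambda_2,\dots,\lambda_q\}$. Then $\lambda_1$ is a simple eigenvalue of $K_0BK_0^\top$. For $A$ near $A_0$, let $\mathcal P(A)$ be the corresponding eigenprojector of $K(A)BK(A)^\top$. Call $(O,\lambda)$ *spanning* if the Taylor coefficients of $\mathcal P(A)K(A)$ span $\mathcal A$.

The Taylor coefficients of a simple eigenprojector are polynomials in the perturbation coefficients, the unperturbed projector and the reduced resolvent (Kato, 1966, Chapter II). Here they are therefore polynomials in $O$, $\lambda$, $\lambda_1^{-1}$ and $(\lambda_1-\lambda_i)^{-1}$. Clear denominators in a minor and apply (F1) on $SO(q)\times\mathbb R^q$. This shows that if one pair is spanning, then almost every pair is.

The smooth map $(O,\lambda)\mapsto B$ joins manifolds of equal dimension, so it sends null sets to null sets. Any eigenvalue of $B$ can be listed first. Given one spanning pair, almost every symmetric $B$ thus has simple eigenvalues and is spanning for each of them.

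Since $g\mapsto gg^\top$ is a submersion, this holds for $B=gg^\top$ for almost every $g$. The matrices $\mathcal P(A)K(A)g$ are the singular components of $K(A)g$, so the transformed triple is good.

*Step 3: a spanning pair.* Let $a_j^\top$ be row $j$ of $HR/n$. It is nonzero, because its inner product with row $j$ of $V$ is $\sum_sH_{js}^2/n>0$. Choose $O$ so that $v=Oe_1$ has $\beta_j=a_j^\top v\ne0$ for all $j$. Take $\lambda=(1,0,\dots,0)$. Then

$$\mathcal PK=Kv\,v^\top K^\top K/|Kv|^2 .$$

Suppose that $\Gamma$, with rows $z_j^\top$, is orthogonal to all Taylor coefficients. The polynomial $(Kv)^\top\Gamma K^\top Kv$ then vanishes for every $A$.

Taking $e_i^\top$ as the only nonzero row of $A$ gives $z_i^\top a_i=0$. For $j\ne i$, add the row $\sqrt t\,e_j^\top$. Then $K=e_ia_i^\top+te_ja_j^\top$, and

$$(\beta_iz_i+t\beta_jz_j)^\top(\beta_ia_i+t^2\beta_ja_j)=0\qquad(t\ge0).$$

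The coefficient of $t^2$ gives $z_i^\top a_j=0$. The $a_j$ span $\mathbb R^q$, so $\Gamma=0$. ∎

*Proof of Proposition 1.* The first sentence follows from Lemmas 1(b) and 2.

Let $q\ge2$, so that the $r_s$ are almost surely pairwise nonparallel. The functions $v\mapsto\mathbf 1_{v^\top r_s>0}$ are linearly independent in Gaussian $L^2$, because only the $s$-th jumps at a generic point of $r_s^\perp$. This is the argument of Du et al. (2019). Applied to gradients, it also shows that the functions $\mathrm{ReLU}(v^\top r_s)$ are independent.

By the law of large numbers for Gram matrices, $D$ and each half of the rows of $H$ have rank $n$ with probability tending to one as $m\to\infty$. This gives nondegeneracy and conditions 2 and 3.

A unit is silent with positive probability exactly when the $r_s$ lie in a common open half-space. For i.i.d. symmetric vectors with a density, that event has probability $2^{1-n}\sum_{i=0}^{q-1}\binom{n-1}{i}$ (Wendel, 1962). This gives the stated limit.

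For $n\to\infty$, exchange the roles of $V$ and $R$. Both $D$ and $H$ then have rank $m$ with probability tending to one. ∎

### A.3 Gradient expansions

A subscript $s$ denotes conditioning on the subject, and $\Sigma_s=\operatorname{Cov}_s(\xi)$. Let $\bar H$ have columns $\mathbb E_sh$, and let $\bar X$ have rows $\mathbb E_sX^\top$. Put

$$M=\mathbb Ehh^\top,\qquad S=M-\bar H\bar H^\top/n=\tfrac1n\sum_s\operatorname{Cov}_s(h).$$

For any probe loss, $G=\mathbb E[(\mathbf 1_{WX>0}\odot C^\top\delta)X^\top]$ and $\nabla_C\mathcal L_{\rm sub}=\mathbb E[\delta h^\top]$. Hence

$$(GW^\top)_{jj}=(C^\top\nabla_C\mathcal L_{\rm sub})_{jj},\qquad \langle G,W\rangle=\langle\nabla_C\mathcal L_{\rm sub},C\rangle.\tag{2}$$

Let $\mathcal F$ be the event that the gates at $X$ differ from column $s$ of $D$. Almost surely $VR^\top$ has no zero entry, so on $\mathcal F$ we have $|\xi|\gtrsim\rho$ and $|X|\lesssim|\xi|$. Dominated convergence gives

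$$\mathbb E[|X|^2\mathbf 1_{\mathcal F}]=o(1),\qquad\mathbb E[|X|\mathbf 1_{\mathcal F}]=o(\rho^{-1}),\qquad\|h-D_sWX\|_{L^2}=o(1).\tag{3}$$

In particular, $\|h-\rho He_s\|_{L^2}=O(1)$ and $\bar H=\rho H+O(1)$.

**Lemma 3.** *Let $z$ be a one-hot label, and let $\Upsilon$ have columns $\mathbb E_sz$. Uniformly in $F$,*

$$\begin{aligned}\nabla_W\tfrac12\mathbb E|Fh-z|^2={}&\tfrac1n\big[D\odot F^\top(F\bar H-\Upsilon)\big]\bar X\\&+\tfrac1n\sum_sD_sF^\top\big(FD_sW\Sigma_s-\operatorname{Cov}_s(z,\xi)\big)+o\big(\|F\|^2+\|F\|/\rho\big).\end{aligned}\tag{4}$$

*Proof.* By (3), replacing the outer gate by $D_s$ changes the gradient by $o(\|F\|^2+\|F\|/\rho)$. What remains is $\frac1n\sum_sD_sF^\top\mathbb E_s[(Fh-z)X^\top]$. Split each expectation into a product of means and a covariance. Then use $\operatorname{Cov}_s(h,\xi)=D_sW\Sigma_s+o(1)$, which also follows from (3). ∎

Thus $G_{\rm task}=\rho^2K(A)Q^\top+O(\rho)$. On nondegenerate configurations, almost surely and up to simultaneous sign changes,

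$$(u_k,v_k)\to(\bar u_k,Q\bar v_k)\quad(k\le q),\qquad |Q^\top v_k|=O(\rho^{-1})\quad(k>q).\tag{5}$$

The first statement uses the simplicity in Lemma 2. The second follows from $|G_{\rm task}v_k|=\sigma_k=O(\rho)$ and the injectivity of $K(A)$.

**Lemma 4.** *Let $\ell=\operatorname{dist}(G,\mathcal AQ^\top)/\|G\|$. For almost every nondegenerate configuration, $\max_{k>q}|b_k|\le\ell+O_P(\rho^{-1})$. If $G$ is independent of $A$ and $\ell\to0$ in probability, then $|b_k|\asymp_P1$ for $k\le q$.*

*Proof.* Let $\Gamma_\rho Q^\top$ be the orthogonal projection of $G/\|G\|$ on $\mathcal AQ^\top$, so that $\|\Gamma_\rho\|^2=1-\ell^2$. The tail bound follows from (5). For $k\le q$, (5) gives $b_k=-\bar u_k^\top\Gamma_\rho\bar v_k+o_P(1)$. Condition on $G$, and apply (F2) with Lemma 2. ∎

**The probe recursion.** With $L=I-\eta\rho^{-2}M$, equation (1) reads

$$C_{t+1}=C_tL+\eta\rho^{-2}\bar H^\top/n,$$

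and $0\preceq L\preceq I$ for large $\rho$. Weyl's inequality for the operator $c\mapsto c^\top h\in L^2$ gives

$$\lambda_i(M)^{1/2}=\rho\,\lambda_i(HH^\top/n)^{1/2}+O(1).\tag{6}$$

Put $\tau=(1-\eta\rho^{-2}\lambda_{\operatorname{rank}H}(M))^T=(\theta+O(\rho^{-1}))^T$. If $T\le\rho$, then $\tau\asymp\theta^T$. Otherwise both quantities are exponentially small in $\rho$.

### A.4 Proof of Theorem 1

The matrix $\rho\,\mathbb E[\mathbf 1_{\mathcal F^c}D_sC^\top\delta r_s^\top]Q^\top$ lies in $\mathcal AQ^\top$. Its distance from $G$ is at most

$$\|C\|\,\mathbb E\big[|\delta|(|\xi|+|X|\mathbf 1_{\mathcal F})\big]\lesssim\|C\|\|\delta\|_{L^2}.$$

By (2), $\|G\|\ge|\langle\nabla_C\mathcal L_{\rm sub},C\rangle|/\|W\|$, so $\ell\lesssim\chi$. Also $\chi\gtrsim\rho^{-1}$, since $|\mathbb E\,\delta^\top Ch|\lesssim\rho\|C\|\|\delta\|_{L^2}$. Lemma 4 proves the general statement.

*Part (a).* Here $T=O(\log\rho)$ and $\tau\asymp\theta^T$. Write $C_T=C_0L^T+C_T^0$, where $C_T^0$ is the iterate started at zero. We have $\|C_T^0\|\lesssim T/\rho$. Its loss is at most $1/2$, because descent with step at most $1/\|M\|_2$ does not increase the loss. By (6),

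$$\|C_T\|=O_P(1),\qquad\|\delta\|_{L^2}\le1+\|C_0L^TM^{1/2}\|=O_P(\rho\tau).$$

The polynomial $C_0\mapsto\langle\nabla_C\mathcal L_{\rm sub},C_T\rangle$ has quadratic part $\langle C_0,C_0ML^{2T}\rangle$, whose coefficient norm is $\gtrsim\rho^2\tau^2$. By (F2), $\chi=O_P(1/(\rho\tau))$.

*Part (b).* At the minimizer, $\nabla_C\mathcal L_{\rm sub}=-\alpha\rho^2C$. For squared loss, comparison with $C=0$ gives $\|\delta\|_{L^2}\le1$. For cross-entropy, $|\delta|\le\sqrt2$. Hence $\chi\lesssim1/(\rho^2\|C\|)$.

At $C=0$, the loss gradient is $-\bar H^\top/n$ or $-(I-\mathbf 1\mathbf 1^\top/n)\bar H^\top/n$, respectively. Both have norm $\gtrsim\rho$, because $H\ne0$ and its positive entries are almost surely distinct. The loss gradient is $O(\rho^2)$-Lipschitz in $C$, so $\rho\lesssim\rho^2\|C\|$. This gives $\chi=O(\rho^{-1})$. ∎

### A.5 Proof of Theorem 2

Assume H and regularity. Almost surely $W$ has full row rank. By (3),

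$$S\to S_0=\Omega\odot W\Sigma W^\top\succeq\lambda_{\min}(W\Sigma W^\top)\operatorname{diag}(\Omega)\succ0.$$

So for large $\rho$ the loss has the unique minimizer $C^*=\bar H^\top M^{-1}/n$, and

$$C_T=C^*+(C_0-C^*)L^T,\qquad L^\infty=0 .$$

Put

$$\omega=\|L^T\|_2+\rho^{-1}\ge\tau,\qquad Z=\tfrac1nD\odot C_T^\top(C_T\bar H-I).$$

**Lemma 5 (The probe).** *We have $\rho C^*\to\bar C$, where*

$$\bar C=H^\top(HH^\top)^{-1}\quad(m\le n),\qquad\bar C=(H^\top S_0^{-1}H)^{-1}H^\top S_0^{-1}\quad(m>n).$$

*For $T=\infty$, $\rho^3Z$ converges. Uniformly in $T$ and in bounded sets of $C_0$,*

$$\|C_T\|\lesssim\omega,\qquad\|Z\|\lesssim\rho\omega\tau+\omega^2/\rho,\qquad G=Z\bar X+\Psi(C_T)W\Sigma+o(\omega^2).\tag{7}$$

*Proof.* With $U=(C_0-C^*)L^T$,

$$C_T^\top(C_T\bar H-I)=C^{*\top}(C^*\bar H-I)+U^\top(C^*\bar H-I)+C_T^\top U\bar H.\tag{8}$$

*Case $m\le n$.* Here $\rho^2M^{-1}\to n(HH^\top)^{-1}$, which gives the limit of $\rho C^*$ and the bound on $C_T$. From $\bar H\bar H^\top/n=M-S$ we obtain

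$$C^{*\top}(C^*\bar H-I)=-M^{-1}SC^{*\top}.$$

Multiplied by $\rho^3$, this converges. Since $\|L^T\|_2=\tau$, the last two terms of (8) are $O(\tau)$ and $O(\rho\omega\tau)$.

*Case $m>n$.* The push-through identity gives

$$C^*=(nI+\bar H^\top S^{-1}\bar H)^{-1}\bar H^\top S^{-1},\qquad C^*\bar H-I=-n(nI+\bar H^\top S^{-1}\bar H)^{-1}.$$

So $\rho C^*\to\bar C$, $\|C_T\|\lesssim\omega$, and $\rho^2(C^*\bar H-I)$ converges. Next, $\bar H\bar H^\top L^T=n(M-S)L^T$ and $\sigma_n(\bar H)\gtrsim\rho$. By (6),

$$\|\bar H^\top L^T\|\lesssim\rho^{-1}\big(\|ML^T\|+\|L^T\|\big)\lesssim\rho\tau+\omega/\rho .$$

The three terms of (8) are therefore $O(\rho^{-3})$, $O(\omega\rho^{-2})$ and $O(\rho\omega\tau+\omega^2/\rho)$.

In both cases, $\omega\ge\rho^{-1}$ gives the bound on $Z$. The expansion of $G$ is (4) with $z=e_s$. ∎

Let $P$ project onto $\operatorname{span}(Q,\bar\mu)^\perp$, and let $\Pi(A)$ project onto $(\operatorname{range}\hat K(A))^\perp$. By Lemma 1, $\hat K(A)$ has rank $\hat q$ for almost every $A$. Put

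$$N(A)=\Psi(A)W\Sigma-\tfrac1n\sum_sD_sA^\top\operatorname{Cov}_s(e_y,\xi),\qquad E_\rho=\sum_{k>\hat q}\sigma_ku_kv_k^\top .$$

**Lemma 6 (The task tail).** *For almost every $A$, we have $\sigma_{\hat q}\gtrsim\rho$ and $E_\rho\to\Pi(A)N(A)P$. For $k>\hat q$,*

$$\rho\bar Xv_k=-\hat R\hat K(A)^+N(A)v_k+o(1).$$

*Proof.* Write $\bar X=\hat R_\rho\Delta\hat Q^\top$ with $\hat R_\rho\to\hat R$, as follows. If $\hat q=q$, take $\hat Q=Q$ and $\Delta=\rho I_q$. Otherwise let $\mu_\perp=(I-QQ^\top)\bar\mu$, and take $\hat Q=[Q,\mu_\perp/|\mu_\perp|]$ and $\Delta=\operatorname{diag}(\rho I_q,|\mu_\perp|)$. By (4),

$$G_{\rm task}=\rho\hat K_\rho\Delta\hat Q^\top+N_\rho,\qquad\hat K_\rho\to\hat K(A),\quad N_\rho\to N(A).$$

Weyl's inequality gives $\sigma_{\hat q}\gtrsim\rho$ and $\sigma_k=O(1)$ for $k>\hat q$.

For $k>\hat q$, the relation $G_{\rm task}^\top u_k=O(1)$ gives $\hat K_\rho^\top u_k\to0$. Applying $\hat K_\rho^+$ to $G_{\rm task}v_k=\sigma_ku_k$ then yields

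$$\rho\Delta\hat Q^\top v_k=-\hat K(A)^+N(A)v_k+o(1).$$

Multiplying by $\hat R_\rho$ proves the last claim. This relation also gives $\hat Q^\top v_k\to0$, so $E_\rho=E_\rho P+o(1)$.

For $k\le\hat q$, the vector $u_k=G_{\rm task}v_k/\sigma_k$ lies within $O(\rho^{-1})$ of the range of $\hat K_\rho$. Hence $\Pi_\rho=I-\sum_{k\le\hat q}u_ku_k^\top$ tends to $\Pi(A)$. Finally, $E_\rho P=\Pi_\rho N_\rho P$. ∎

The lower bound will follow by testing $G$ against $E_\rho$. The limit of this test is

$$\Phi(A;F,K')=\big\langle\Psi(F)W\Sigma-K'\hat K(A)^+N(A),\ \Pi(A)N(A)P\big\rangle,$$

which is rational in $A$ where $\hat K(A)$ has full column rank.

**Lemma 7 (No cancellation).** *For almost every regular configuration, $\Phi(\cdot\,;F,K')\not\equiv0$ in both of the following cases:*

*(a) $F=\phi^\top$ and $K'=\hat K(\phi^\top)$, for any nonzero $\phi\in\mathbb R^m$;*

*(b) $F=\bar C$ and $K'=0$.*

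*Proof.* Let $Y=W\Sigma P$. If $Qa=\Sigma Pb$, then $P\Sigma Pb=0$, so $Pb=0$. The map $W\mapsto Y$ therefore sends $\{W:WQ=V\}$ onto $\{Y:Y=YP\}$. Since $d-\hat q\ge m$, the matrix $Y$ almost surely has full row rank.

Take any unit $j$. By regularity, there is a set $J\not\ni j$ of size $\hat q$ such that the rows $J\cup\{j\}$ of $D$ are independent. Put $K_J=\hat K(\mathbf 1_J^\top)$ and $\Psi_J=\Psi(\mathbf 1_J^\top)$, and let $\Pi_J$ project onto the coordinates outside $J$. For $f\in\mathbb R^m$, define

$$\Theta(f)=\Psi(f^\top)-\hat K(f^\top)K_J^+\Psi_J .$$

Let $A_\epsilon$ have rows $\mathbf 1_J^\top$ and $\epsilon f^\top$, with all other rows zero. Lemma 1(b) gives $\Psi_J=K_JK_J^+\Psi_J$. Also $\Pi(A_\epsilon)K_J=-\epsilon^2\Pi(A_\epsilon)\hat K(f^\top)$. Therefore

$$\Pi(A_\epsilon)\Psi(A_\epsilon)=\epsilon^2\Pi(A_\epsilon)\Theta(f).$$

Scaling $A$ by $t\to\infty$ removes the linear term of $N(A)$. We obtain

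$$\lim_{\epsilon\to0}\lim_{t\to\infty}\frac{\Phi(tA_\epsilon;F,K')}{t^2\epsilon^2}=\big\langle(\Psi(F)-K'K_J^+\Psi_J)Y,\ \Pi_J\Theta(f)Y\big\rangle.\tag{9}$$

It suffices to make (9) nonzero.

*Case (a).* Choose $j$ with $\phi_j\ne0$, and take $f=\phi$. Then (9) equals $\|\Pi_J\Theta(\phi)Y\|^2$. This is positive, because $\Theta(\phi)_{jj}=\Omega_{jj}\phi_j^2>0$ and $Y$ has full row rank.

*Case (b).* Take $f=e_j$. Then $\Theta(e_j)=e_jx^\top$, where $x$ depends only on $(V,R)$, is supported on $J\cup\{j\}$, and has $x_j=\Omega_{jj}>0$. So (9) equals

$$\psi(W)=e_j^\top\Psi(\bar C)YY^\top x .$$

For fixed $(V,R)$, this is a rational function on $\{W:WQ=V\}$. By (F1), it suffices to show that it is not identically zero.

If $m\le n$, then $\bar C$ is constant on this space and $\bar Ce_j\ne0$. Thus $\Psi(\bar C)e_j\neq0$, and $\psi$ is a nonzero polynomial in $Y$.

If $m>n$, use Lemma 1(a) to extend $J\cup\{j\}$ to a set $\mathcal I$ of $n$ units with $H_{\mathcal I}$ invertible. Let $F_0$ equal $H_{\mathcal I}^{-1}$ on the columns $\mathcal I$ and zero elsewhere. As in the previous paragraph, we can choose $W$ of full row rank with $e_j^\top\Psi(F_0)YY^\top x\ne0$.

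Choose $W'$ with zero rows on $\mathcal I$, independent remaining rows, $W'Q=0$ and $W_{\mathcal I}\Sigma W'^\top=0$. This is possible because $d-q-n\ge m-n$.

Along the line $W+tW'$, only the $(\mathcal I^c,\mathcal I^c)$ block of $S_0$ changes. That block equals $t^2$ times a positive definite matrix, plus $O(t)$. Block inversion gives

$$S_0(t)^{-1}=\operatorname{diag}\big((S_{0,\mathcal I\mathcal I})^{-1},0\big)+O(t^{-2}),\qquad\bar C(t)=F_0+O(t^{-2}).$$

Both $Y(t)^\top x$ and $\Psi(F_0)Y(t)$ are constant, and $Y(t)=O(t)$. Hence $\psi(W+tW')\to e_j^\top\Psi(F_0)YY^\top x\ne0$. ∎

*Proof of Theorem 2.*

**Step 1: upper bounds.** Equation (7), Lemma 6 and $\tau\le\omega$ give

$$\begin{gathered}\|G\|=O_P(\rho^2\omega\tau+\omega^2),\qquad\|G(I-QQ^\top)\|=O_P(\rho\omega\tau+\omega^2),\\ \max_{k>\hat q}|Gv_k|=O_P(\omega^2).\end{gathered}\tag{10}$$

**Step 2: lower bound on the tail.** By (7), $C_T/\omega$ and $Z\hat R/(\rho\omega^2)$ are polynomials in $C_0$ with bounded coefficients, of degrees at most one and two. Pass to a subsequence on which they converge to polynomials $F(C_0)$ and $K'(C_0)$, and on which $L^T/\omega\to\bar L$. By (7) and Lemma 6, almost surely

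$$\omega^{-2}\langle G,E_\rho\rangle\to\Phi\big(A;F(C_0),K'(C_0)\big).$$

If $\bar L\ne0$, the degree-two part of this limit in $C_0$ is $\Phi(A;C_0\bar L,\hat K(C_0\bar L))$. Take $C_0=e_1c^\top$ with $\bar Lc\ne0$. Lemma 7(a) shows that this part is not identically zero.

If $\bar L=0$, then $\rho\omega\to1$ and $\tau/\omega\to0$. Hence $F=\bar C$ and $K'=0$, and Lemma 7(b) applies.

In either case the limit is a nonzero rational function of $(A,C_0)$, so it is almost surely nonzero. The singular values of $E_\rho$ are bounded. Together with (10), this gives

$$\max_{k>\hat q}|u_k^\top Gv_k|\asymp_P\omega^2.\tag{11}$$

**Step 3: the normalization.** We claim that

$$\|G\|\asymp_P\rho^2\omega\tau+\omega^2.\tag{12}$$

By (10) and (11), only the lower bound in the case $\rho^2\tau\ge\omega$ remains. In that case $\tau\ge\rho^{-3}$, so $T=O(\log\rho)$. We use (2) together with $\nabla_C\mathcal L_{\rm sub}(C_T)=(C_0-C^*)ML^T$.

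Suppose $m\le n$, and put $\tilde C=C_0-C^*$. Then

$$\langle G,W\rangle=\langle\tilde C,\bar H^\top L^T\rangle/n+\langle\tilde C,\tilde CML^{2T}\rangle .$$

The coefficient norm in $\tilde C$ is $\gtrsim\rho\tau+\rho^2\tau^2=\rho^2\omega\tau$. The bounded shift by $C^*$ changes coefficient norms by bounded factors, so (F2) proves (12).

Suppose $m>n$. By (6), the eigenspace of the $m-n$ smallest eigenvalues of $M$ converges to $\ker H^\top$, and $L^T$ tends to the identity on it. Regularity makes each row of $H$ a combination of the others, so no $e_j$ is orthogonal to $\ker H^\top$. Hence $|L^Te_j|\gtrsim1$ for every $j$.

Choose $j$ with $|ML^Te_j|\gtrsim\rho^2\tau$. As a polynomial in $C_0$, the entry $(GW^\top)_{jj}$ has quadratic part $(C_0L^Te_j)^\top(C_0ML^Te_j)$. Its coefficient norm is $\gtrsim\rho^2\tau$, since $\|ab^\top+ba^\top\|\ge|a||b|$. As $\omega\le2$, (F2) again proves (12).

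**Step 4: conclusion.** By (11) and (12),

$$\max_{k>\hat q}|b_k|\asymp_P\frac{\omega}{\omega+\rho^2\tau}.$$

For $m\le n$, this ratio equals $(1+\rho\tau)/(1+\rho\tau+\rho^3\tau)\asymp\Lambda$. For $m>n$ and $T\le\rho$, we have $\omega\asymp1$, so it is $\asymp(1+\rho^2\theta^T)^{-1}\asymp\Lambda$. For $m>n$ and $T>\rho$, both the ratio and $\Lambda$ tend to one. This proves (a).

No unit is silent, so (10) and (12) give $\ell=O_P(\rho^{-1}+\Lambda)$. Lemma 4 proves (c) and the upper bound in (b).

For the lower bound in (b), fix $T$ and condition on $A$. By (5), $\mathbb E|X^\top v_{q+1}|=O(1)$. For any classifier $F$ and one-hot label $z$, we therefore have

$$u_{q+1}^\top\big(\nabla_W\tfrac12\mathbb E|Fh-z|^2\big)v_{q+1}=\langle F^\top F,\mathcal M_\rho\rangle+l_\rho(F).$$

Here $\mathcal M_\rho$ is symmetric and independent of $F$ and $z$, and $l_\rho$ is linear with bounded norm.

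For the task classifier, the left side is $\sigma_{q+1}\gtrsim\rho$. Thus $\|\mathcal M_\rho\|\gtrsim\rho$. For fixed $T$, the matrix $L^T$ has a bounded inverse. So $u_{q+1}^\top Gv_{q+1}$ has coefficient norm $\gtrsim\rho$ as a polynomial in $C_0$. Now (F2) and $\|G\|\asymp_P\rho^2$ finish the proof. ∎

### A.6 Proof of Theorem 3

Let $\Psi=\Psi(\bar C)$. It is positive semidefinite, and it is nonzero because $\bar C\ne0$ and no unit is silent. By Lemma 5,

$$\rho^2G\to G_\infty=\Gamma_0Q^\top+\Psi W\Sigma,\qquad\Gamma_0=\lim\rho^3ZR .$$

We have $G_\infty\ne0$, since $G_\infty P=\Psi Y$ and $Y$ has full row rank.

The probe is stationary, so (2) gives $\langle G_\infty,W\rangle=0$. Therefore

$$\|\Gamma_0\|\,\|WQ\|\ge\langle\Psi,W\Sigma W^\top\rangle\ge\lambda_{\min}(\Sigma)\,\sigma_{\min}(W)^2\operatorname{tr}\Psi .$$

On the other hand, $\|\Psi W\Sigma\|\le\|W\|_2\|\Sigma\|_2\operatorname{tr}\Psi$. Hence $\|G_\infty-\Gamma_0Q^\top\|\le\zeta\|\Gamma_0Q^\top\|$.

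The sine of the angle between $G_\infty$ and $\Gamma_0Q^\top$ is thus at most $\zeta$, which gives

$$\|G_\infty(I-QQ^\top)\|\le\zeta\|G_\infty\|.$$

Since $\sum_{k>q}b_k^2\le\|G(I-\sum_{k\le q}v_kv_k^\top)\|^2/\|G\|^2$, the tail bound follows from (5).

The quantity $\zeta$ is invariant under scaling of $W$, so take $W$ standard Gaussian. Each of the events

$$\|W\|_2>\sqrt d+\sqrt m+t,\qquad\sigma_{\min}(W)<\sqrt d-\sqrt m-t,\qquad\|WQ\|>\sqrt{mq}+t$$

has probability at most $e^{-t^2/2}$. The first two bounds are Theorem II.13 of Davidson and Szarek (2001), and the third is Gaussian concentration of the Euclidean norm. Outside these events, $\zeta\le6\kappa(\sqrt{mq}+t)/\sqrt d$.

Finally, for $k\le q$, (5) gives $b_k\to-\bar u_k^\top G_\infty Q\bar v_k/\|G_\infty\|$. The matrix $G_\infty$ does not depend on $A$, and $\|G_\infty Q\|\ge\|G_\infty\|/2$ when $\zeta\le1/2$. We may therefore take

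$$\pi(t)=\mathbb E\Big[\mathbf 1_{\rm regular}\sup_{\|\Gamma\|=1}\mathbb P_A\Big(\min_{k\le q}|\bar u_k^\top\Gamma\bar v_k|\le2t\Big)\Big].$$

By Lemma 2, (F2) and dominated convergence, $\pi(t)\to0$ as $t\downarrow0$. Regularity and the vectors $\bar u_k,\bar v_k$ depend only on $(V,R,A)$ and are unchanged by positive scaling of $V$. Hence $\pi$ does not depend on $d$. ∎
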